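\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\def\ci{\!\perp\!}

\begin{document}

\title[]{A Two-Coin Proof of Sharpness for Sensitivity Analysis under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the bounds of \citet{Pena2022} on the risk ratio under unmeasured confounding are arbitrarily sharp. The confounder is a pair of coins, and the exposure selects the coin that decides whether the risk is low or high. The four probabilities that determine the observed and the true risks can then be chosen freely. One construction thus covers both bounds, all the values between them and every continuous contrast, with no perturbation errors to track. It also shows which effects are exactly compatible with the data. Finally, we apply it to mediation, where it confirms the sharpness of the bounds on the natural direct effect and repairs those on the natural indirect effect.
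\end{abstract}

\maketitle

\section{Introduction}

When some confounders are unmeasured, the data do not determine the causal effect of an exposure. A sensitivity analysis confines the effect to an interval, given some parameters that limit the confounding. One would like that interval to be sharp, i.e.\ impossible to shorten. \citet{Sjolander2020} showed that the widely used interval of \citet{DingandVanderWeele2016} can fail to be so. \citet{Pena2022}, hereafter JP, proposed an interval whose parameters are the smallest and the largest risk over the strata of exposure and confounder. JP's main result, Theorem 1 in that work, is that the ends of this interval are arbitrarily sharp. \citet{Pena2024} extended the result from the risk ratio to any contrast, following an approach of \citet{Sjolander2024}, and his is the simplest earlier proof that we know of.

Both proofs take the confounder to be a copy of the exposure, and tailor the risks to the data and to the bound under study. An exact copy violates positivity, so noise is added. The noise disturbs the observed and the counterfactual probabilities, and most of the work goes into checking that these disturbances vanish. In this note, we reverse the roles: The risks are fixed once and for all at their two extreme values, and only the distribution of the confounder varies. Positivity and the parameter values then hold by inspection, and each probability of interest is set by its own coin bias.

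The ingredients are classical. Our confounder is a variant of the response types of \citet{GreenlandandRobins1986} and \citet{BalkeandPearl1997}, with two extreme risks in place of the outcomes 0 and 1. Choosing the unobserved means freely, by mixing extreme values, is the standard argument for the assumption-free bounds of \citet{Robins1989} and \citet{Manski1990}. See \citet[Sections 3 and 4.1]{Honavaretal2026} for a recent account. That argument involves neither positivity nor JP's parameters. Our contribution is to notice that it delivers both, once it is applied to the risks instead of the outcomes.

Section \ref{sec:RR} derives the bounds on the risk ratio and explains the proof. Sections \ref{sec:RD} and \ref{sec:mediation} carry it over to other contrasts and to mediation, and Section \ref{sec:discussion} concludes. The theorems and their proofs are in Appendix A, and the earlier proofs are compared with ours in Appendix B. The main result, Theorem \ref{the:RR}, needs only Equations \ref{eq:q}--\ref{eq:bounds}.

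\section{Bounds on the Risk Ratio}\label{sec:RR}

We work in JP's setting. The exposure $E$ and the outcome $D$ are binary, and the unmeasured confounder $U$ is categorical.\footnote{For general $U$, read sums as integrals and extrema as essential infima and suprema. The models that we construct have finitely many levels.} They follow a non-parametric structural equation model with independent errors and edges $U \to E$, $U \to D$ and $E \to D$. Levels of $U$ with probability zero are discarded, and positivity is assumed, i.e.\ $p(E=e,U=u)>0$ for all $e$ and $u$. The graph is complete, so it can generate any distribution $p(D,E,U)$. To specify a model, it is therefore enough to give a distribution that satisfies positivity. The sensitivity parameters are
\[
m=\min_{e,u} p(D=1|E=e,U=u), \qquad M=\max_{e,u} p(D=1|E=e,U=u).
\]

Write $D_e$ for the counterfactual outcome under exposure $e$, and put $\pi_a=p(E=a)$ and $q_{ea}=p(D_e=1|E=a)$. The model gives $D_e \ci E|U$, and $D_e=D$ when $E=e$. Conditioning on $U$ thus yields
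\begin{equation}\label{eq:q}
q_{ea}=\sum_u p(D=1|E=e,U=u)\, p(U=u|E=a).
\end{equation}
Hence the vector $q=(q_{11},q_{10},q_{00},q_{01})$ lies in the cube $[m,M]^4$. Its entries $q_{ee}=p(D=1|E=e)$ are observed, and the other two are not. The true risk ratio is
\begin{equation}\label{eq:f}
RR^{true}=\frac{p(D_1=1)}{p(D_0=1)}=\frac{\pi_1 q_{11}+\pi_0 q_{10}}{\pi_0 q_{00}+\pi_1 q_{01}}=:f(q).
\end{equation}
Moving the two unobserved entries to their extremes gives JP's bounds:
\begin{equation}\label{eq:bounds}
LB:=f(q_{11},m,q_{00},M) \leq RR^{true} \leq f(q_{11},M,q_{00},m)=:UB.
\end{equation}

Now suppose that we are handed an \emph{input}, i.e.\ two numbers $m$ and $M$ and a distribution $p'(D,E)$ with $0<p'(E=1)<1$. Put $r_e=p'(D=1|E=e)$. The input is \emph{feasible} if
\[
0 \leq m \leq r_e \leq M \leq 1 \quad \text{for } e=0,1.
\]
Following JP, a bound is \emph{arbitrarily sharp} if, for every feasible input, there is a sequence of models along which (i) the sensitivity parameters and $p(D,E)$ converge to the input, and (ii) the difference between the bound and the true effect converges to zero. It is understood that the bound is defined at the input, i.e.\ that its denominator is not zero.\footnote{A denominator in Equation \ref{eq:bounds} vanishes only if $M=0$, in which case there is no risk ratio, or if $r_0=0<M$, in which case $UB=\infty$. In the latter case, the proof of Theorem \ref{the:RR} gives $RR^{true} \to \infty$.}

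Theorem \ref{the:RR} in Appendix A states that $LB$ and $UB$ have this property. The reason is that Equation \ref{eq:bounds} used nothing but $q \in [m,M]^4$, and every interior point of this cube comes from a model. To obtain it, give each individual two coins, and let coin $e$ decide whether the risk under exposure $e$ is $m$ or $M$. Then $q_{ea}$ depends only on the bias of coin $e$ in the group $E=a$, and the four biases are ours to choose.

The same models settle what can be attained without any approximation, as Theorem \ref{the:exact} in Appendix A shows. If $m<r_e<M$ for both $e$, then $(q_{10},q_{01})$ ranges over the open square $(m,M)^2$ as we run through the models that reproduce the input exactly. Since $f$ is continuous and strictly monotone in these two entries, $RR^{true}$ ranges over precisely the open interval $(LB,UB)$. In contrast, if $\{r_0,r_1\}=\{m,M\}$, then the only exactly compatible value is the observed risk ratio $r_1/r_0$. So neither (i) nor (ii) can be strengthened to an equality in general.

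\section{Bounds on the Risk Difference}\label{sec:RD}

The true risk difference is also a function of $q$, namely
\[
RD^{true}=(\pi_1 q_{11}+\pi_0 q_{10})-(\pi_0 q_{00}+\pi_1 q_{01}).
\]
With this function in place of $f$, Equation \ref{eq:bounds} gives JP's bounds on the risk difference. The proof of Theorem \ref{the:RR} uses no property of $f$ other than continuity at the limit point, and so it proves Theorem 2 of JP as it stands. The same goes for every continuous contrast that increases with $p(D_1=1)$ and decreases with $p(D_0=1)$, such as the odds ratio. This recovers the extension by \citet{Pena2024}.

\section{Bounds for Mediation}\label{sec:mediation}

JP also considers the graph enlarged with $E \to Z \to D$, where $Z$ is a measured categorical mediator and $w_{za}=p(Z=z|E=a)>0$ for all $z$ and $a$. The parameters $m$ and $M$ are now the extremes of $p(D=1|E=e,Z=z,U=u)$. An input contains a distribution $p'(D,E,Z)$, and feasibility requires every $r_{ez}=p'(D=1|E=e,Z=z)$ to lie in $[m,M]$. For each $z$, define a vector $q^z \in [m,M]^4$ by
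\begin{equation}\label{eq:qz}
q^z_{ea}=\sum_u p(D=1|E=e,Z=z,U=u)\, p(U=u|E=a).
\end{equation}
We have $q^z_{ee}=p(D=1|E=e,Z=z)$ because $U \ci Z|E$. Let $D_{ez}$ and $Z_a$ be the counterfactual outcome and mediator. Adjusting for $U$ gives
\[
\mu_{ez}:=p(D_{ez}=1)=\pi_0 q^z_{e0}+\pi_1 q^z_{e1}.
\]
Since $Z_a$ is a function of the error term of $Z$ alone, it is independent of $D_{ez}$ and of $E$. Thus $p(D_{eZ_a}=1)=\sum_z \mu_{ez} w_{za}$, as in \citet{Pearl2001}. The natural direct and indirect effects are then
\begin{equation}\label{eq:natural}
RR^{true}_{NDE}=\frac{\sum_z \mu_{1z} w_{z0}}{\sum_z \mu_{0z} w_{z0}},
\qquad
RR^{true}_{NIE}=\frac{\sum_z \mu_{1z} w_{z1}}{\sum_z \mu_{1z} w_{z0}}.
\end{equation}

JP's lower and upper bounds on the direct effect result from replacing every pair $(q^z_{10},q^z_{01})$ with $(m,M)$ and with $(M,m)$, respectively. Their arbitrary sharpness, Theorem 3 of JP, follows by tossing more coins. See Theorem \ref{the:NDE} in Appendix A.

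The indirect effect is different, because the same unknowns $q^z_{10}$ occur in its numerator and denominator. JP's bounds set them to $m$ in one and to $M$ in the other. Section 7 of JP (arXiv version) remarks that these bounds can be shown to be arbitrarily sharp too, but they are not. Let $D$, $E$ and $Z$ be independent fair coins under $p'$, and let $m=0$ and $M=1$. The bounds are then $1/3$ and $3$. However, $RR^{true}_{NIE}$ is a weighted average of the ratios $w_{z1}/w_{z0}$, so it tends to 1 along every sequence of models that approaches this input. The remedy is to minimize and maximize the whole ratio over the unknowns $q^z_{10} \in [m,M]$. The resulting bounds are valid by definition, and arbitrarily sharp by Theorem \ref{the:NDE}.

\section{Discussion}\label{sec:discussion}

We have traced the sharpness of JP's bounds to a single fact: Away from the boundary, the model imposes no relation among the four probabilities $p(D_e=1|E=a)$ beyond their range. Two coins suffice to show this. The earlier proofs are elementary too, and what we gain is that one construction, with one formula to verify, replaces their separate constructions and approximations while proving more. The price is a confounder with four levels, where theirs has two. JP's theorem does not restrict the number of levels, but a reader who wants a binary confounder should use JP's construction.

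\section*{Appendix A: Theorems}

\begin{theorem}\label{the:RR}
Both $LB$ and $UB$ are arbitrarily sharp. The approximating models can be chosen to have exactly the given $m$, $M$ and $p'(E)$.
\end{theorem}

\begin{proof}
Pick any four numbers $t_{ea} \in (0,1)$.
\begin{itemize}
\item Draw $E$ from $p'(E)$.
\item Given $E=a$, toss two independent coins $U=(U_0,U_1)$, where $U_e$ shows heads with probability $t_{ea}$.
\item Set $p(D=1|E=e,U)$ to $M$ if $U_e$ shows heads, and to $m$ otherwise.
\end{itemize}
All values of $(E,U)$ have positive probability, so this is a model with parameters $m$ and $M$. Equation \ref{eq:q} reads
\[
q_{ea}=m+(M-m)\,t_{ea}.
\]
Hence we can make $q$ converge to any point of $[m,M]^4$, and by feasibility $(r_1,m,r_0,M)$ is such a point. Then $p(D,E) \to p'(D,E)$, and $RR^{true}$ and $LB$ both tend to $f(r_1,m,r_0,M)$ by continuity. For $UB$, take the point $(r_1,M,r_0,m)$.
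\end{proof}

The next two theorems are by-products of this construction. In the first one we leave out the case $m=M$, where the cube is a single point.

\begin{theorem}\label{the:exact}
Take a feasible input with $m<M$. Let $I_e=(m,M)$ if $m<r_e<M$, and $I_e=\{r_e\}$ otherwise. If $r_0=r_1 \in \{m,M\}$, then no model reproduces the input exactly. In all other cases, the values of $(q_{10},q_{01})$ in the models that do so form the set $I_1 \times I_0$.
\end{theorem}

\begin{proof}
Consider a model that reproduces the input. By positivity, all the weights in Equation \ref{eq:q} are positive. So, if one of $q_{e0}$ and $q_{e1}$ equals $m$ or $M$, then $p(D=1|E=e,U=u)$ has that value for all $u$, and $q_{e0}=q_{e1}$. As $q_{ee}=r_e$, this gives $q_{e,1-e} \in I_e$. It also shows that $r_0=r_1 \in \{m,M\}$ would make all the risks equal, contrary to $m<M$.

Conversely, given $(q_{10},q_{01}) \in I_1 \times I_0$, put $q_{ee}=r_e$ and use the construction above with $t_{ea}=(q_{ea}-m)/(M-m)$. If $m<r_e<M$, then $U_e$ can show either face in both exposure groups. Otherwise, $t_{e0}=t_{e1} \in \{0,1\}$ and $U_e$ is constant. Thus positivity holds. Both $m$ and $M$ occur as risks, because either some coin is not constant or $\{r_0,r_1\}=\{m,M\}$.
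\end{proof}

\begin{theorem}\label{the:NDE}
JP's bounds on $RR^{true}_{NDE}$ are arbitrarily sharp. For inputs with $p'(D=1|E=1)>0$, so are the minimum and the maximum of $RR^{true}_{NIE}$ in Equation \ref{eq:natural} over the unknowns $q^z_{10} \in [m,M]$.
\end{theorem}

\begin{proof}
Draw $(E,Z)$ from $p'(E,Z)$. Given $E=a$, toss one coin $U_{ez}$ for each pair $(e,z)$, with probability of heads $t^z_{ea} \in (0,1)$, independently of each other and of $Z$. Let $U$ consist of these coins. Set $p(D=1|E=e,Z=z,U)$ to $M$ if $U_{ez}$ shows heads, and to $m$ otherwise. This distribution factorizes according to the enlarged graph because $U \ci Z|E$. It satisfies positivity, and its parameters are $m$ and $M$. Equation \ref{eq:qz} reads $q^z_{ea}=m+(M-m)\,t^z_{ea}$, so the vectors $q^z$ can be made to converge simultaneously to any points of $[m,M]^4$.

Let $q^z_{ee} \to r_{ez}$, so that $p(D,E,Z) \to p'(D,E,Z)$. Let the other entries tend to values at which Equation \ref{eq:natural} equals the desired bound for the input. By continuity, the true effect tends to that bound. So does the bound computed from the model, since each bound is continuous in the observed entries. For the indirect effect, this holds because the denominator stays away from zero, so that the bound is an extremum of a jointly continuous function over a fixed compact set.
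\end{proof}

\section*{Appendix B: JP's Proofs}

For the lower bound, \citet{Pena2022,Pena2024} uses a binary $U$ that equals $E$ with probability $1-\epsilon$ in each exposure group. The risks at $(E,U)=(1,1)$, $(1,0)$, $(0,0)$ and $(0,1)$ are set to $r_1$, $m$, $r_0$ and $M$, respectively. In our notation, this gives
\begin{align*}
q_{11}&=(1-\epsilon)\,r_1+\epsilon\, m, & q_{10}&=(1-\epsilon)\,m+\epsilon\, r_1,\\
q_{00}&=(1-\epsilon)\,r_0+\epsilon\, M, & q_{01}&=(1-\epsilon)\,M+\epsilon\, r_0.
\end{align*}
Both proofs check that $m$ and $M$ are the extremes of the four risks, and that $q_{11}$ and $q_{00}$ return to the data as $\epsilon \to 0$. The first proof goes on to show that $p(U)$ approaches $p(E)$, and substitutes these approximations into $LB$ to arrive at $RR^{true}$. The second shows instead that $q_{10}$ and $q_{01}$ approach $m$ and $M$. Both treat the upper bound by changing the risks and arguing analogously.

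In these models, the single number $\epsilon$ moves all four entries of $q$ at once, so the data are missed for every $\epsilon>0$ unless $r_1=m$ and $r_0=M$. In the proof of Theorem \ref{the:RR}, the risks depend neither on the data nor on the bound, and the four entries move independently. This is why the same models also reach the values between the bounds, and fit the data exactly whenever that is possible.

\end{document}
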